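\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dint}{\mathcal{D}^{\mathrm{o}}}
\newcommand{\Dts}{\mathcal{D}_{t,s}}

\begin{document}
\title[A short proof for a semi-Markov price model]{A short proof of the Agrawal--Goswami theorem for a semi-Markov model of stock price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short deterministic proof of the theorem of Agrawal and Goswami on the terminal value problem of their tick-by-tick price model. For bounded continuous jump rates and continuous data of at most linear growth, the problem has a unique continuous solution of at most linear growth that is differentiable along characteristics. The solution is continuously differentiable in time and age if the rates and the source are continuously differentiable in age, up to the boundary. The proof consists of an integrating factor, one estimate and the Leibniz rule. We then recover the stochastic representation of the solution and, with one coefficient corrected, the optimal strategy of a risk-neutral market maker. The latter needs no dynamic programming.
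\end{abstract}
\maketitle

\section{Introduction}
On the time scale studied in market microstructure, a stock price moves by isolated ticks, and the chance of a new tick depends on the time elapsed since the last one. Fodra and Pham \cite{FP} described such a price by a semi-Markov process and studied market making through viscosity solutions. For a multiplicative version of the model, Agrawal and Goswami \cite[Theorem 3.2]{AG} showed that the underlying terminal value problem has a unique classical solution. Their results on the expected price and on market making rest on this theorem.

The proof in \cite{AG}, the only one known to us, has two separate halves. For existence, an integral equation is solved by the contraction principle, and its terms are differentiated one by one and recombined. Uniqueness is deduced from the construction of the price process, It\^o's formula, a martingale estimate, the Markov property and a lemma on the support of the process. Related equations have been treated by the same two-part plan in \cite{GPS} and by semigroup methods in \cite{GG}. Bandini and Confortola \cite{BC} study much more general nonlinear equations in integral form along characteristics. They observe that the bounded case is easy and handle unbounded data by backward stochastic differential equations. Their solutions are absolutely continuous along characteristics.

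In this note we prove the whole theorem from one identity. After multiplication by the survival function of the holding time, the equation prescribes an exact derivative along characteristics. It is therefore \emph{equivalent} to the integral equation of \cite{AG}, by the fundamental theorem of calculus. This removes the probabilistic half of the proof, four of the six assumptions, and the term-by-term verification. One estimate then gives existence and uniqueness together, directly for unbounded data. Regularity requires no further estimate, because the unknown appears under the integral only at age zero. The estimate also replaces the contraction claim of \cite{AG}, which is false in general (Example \ref{ex1}).

The tools are classical. Reducing an age-dependent transport equation to a renewal equation goes back to Lotka and McKendrick in demography (see \cite{KK}), and the factorial bound for iterated integrals is Volterra's. Our contribution is to show that they suffice here. The proof occupies Theorems \ref{thm1} and \ref{thm2}, and uses from Section 2 only the notation of Subsection \ref{model}. The remaining sections derive the applications.

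\section{Price Dynamics}
\subsection{Description of the model}\label{model}
Let $\mathcal X=\{1,2,3,4\}$. We write $j\not\equiv i$ when one of $i,j$ lies in $\{1,2\}$ and the other in $\{3,4\}$. Put $\alpha(j)=(-1)^j$, and let $\bar\alpha(j)\in\{+,-\}$ be its sign. Fix a horizon $T>0$ and a tick size $0<\delta\le 1$. The bound $\delta\le1$ is implicit in \cite{AG}, where prices are non-negative. A transition to the state $j$ moves the price from $p$ to
\[
p_j:=p(1+\delta\alpha(j)).
\]
At age $s$, that is, $s$ units of time after the last tick, a transition from $i$ to $j\not\equiv i$ has rate $h_{ij}(s):=h_{\bar\alpha(i+j)}(s)$. Our standing assumption is the following.
\begin{itemize}
\item[(A)] The functions $h_+,h_-\colon[0,\infty)\to[0,\infty)$ are continuous and bounded by a constant $c_1$.
\end{itemize}
Set $h=h_++h_-$. For each $i$ the two states $j\not\equiv i$ have opposite parity, so
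\begin{equation}\label{sums}
\sum_{j\not\equiv i}h_{ij}=h,\qquad \sum_{j\not\equiv i}(1+p_j)=2(1+p).
\end{equation}
The survival function $G(s):=\exp(-\int_0^sh(v)\,dv)$ is positive and non-increasing, and $G'=-hG$.

\subsection{Construction of the process}\label{process}
This subsection serves only the applications. Let $\wp(dv,dz)$ be a Poisson random measure on $[0,\infty)\times\mathbb R$ with Lebesgue intensity, relative to a filtration $\{\mathscr F_t\}$ satisfying the usual conditions. Let $H_\pm(s)$ be disjoint intervals of lengths $h_\pm(s)$, with endpoints measurable in $s$. As in the proofs of \cite{AG}, they lie in a fixed interval $[0,c]$. Write $H_{ij}=H_{\bar\alpha(i+j)}$.

Price, state and age form the right continuous process $Z=(P,I,S)$. If $(v,z)$ is an atom of $\wp$, $Z_{v-}=(p,i,s)$ and $z\in H_{ij}(s)$ with $j\not\equiv i$, then $Z_v=(p_j,j,0)$. Otherwise $P$ and $I$ stay constant and $S$ grows at unit speed. The number $N:=\wp((0,T]\times[0,c])$ of relevant atoms is a Poisson variable, so this rule defines $Z$ path by path. Expectation given $Z_t=(p,i,s)$ means expectation for the process started from that point at time $t$, and is written $E_{t,p,i,s}$. For that process,
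\begin{equation}\label{moment}
\sup_{t\le v\le T}P_v\le 2^Np,\qquad E\big[(1+N)2^N\big]<\infty .
\end{equation}
We use the compensation formula \cite[Section VI.6]{C}: if $\Gamma(v,z)$ is predictable and $E\int_t^T\!\int_{\mathbb R}|\Gamma|\,dz\,dv<\infty$, then
\begin{equation}\label{comp}
E\int_{(t,T]\times\mathbb R}\Gamma\,d\wp=E\int_t^T\!\!\int_{\mathbb R}\Gamma\,dz\,dv .
\end{equation}

\section{The non-homogeneous terminal value problem}
Let $\D=[0,T]\times[0,\infty)\times\mathcal X\times[0,\infty)$ and $\Dint=(0,T)\times(0,\infty)\times\mathcal X\times(0,\infty)$. Let $V$ be the Banach space of continuous functions $\phi$ on $\D$ with
\[
\|\phi\|_V:=\sup_{\D}\frac{|\phi(t,p,i,s)|}{1+p}<\infty .
\]
As in \cite[(3.16)]{AG}, the operator $\Dts=\partial_t+\partial_s$ is the derivative along characteristics,
\[
\Dts\phi(t,p,i,s)=\lim_{\varepsilon\to0}\frac{\phi(t+\varepsilon,p,i,s+\varepsilon)-\phi(t,p,i,s)}{\varepsilon},
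\]
and $cl(\Dts)$ is the class of continuous functions for which it exists throughout $\Dint$. We write $\phi\in C^{1,1}(\D)$ if $\phi$, $\partial_t\phi$ and $\partial_s\phi$ are continuous on $\D$, derivatives being one-sided at the boundary.

Throughout this section $w\in V$, and $g$ is a continuous function on $[0,\infty)$ of at most linear growth. Regarding $G$ and $h$ as functions of the age variable, we attach to each $\phi\in V$ the continuous functions
\[
Q\phi(t,p,i,s):=\sum_{j\not\equiv i}h_{ij}(s)\,\phi(t,p_j,j,0),\qquad f_\phi:=G\cdot(Q\phi+w).
\]

\begin{theorem}\label{thm1}
Assume \textup{(A)}, and consider on $\D$ the equation
\begin{equation}\label{IE}
G(s)\phi(t,p,i,s)=G(s-t+T)\,g(p)+\int_t^Tf_\phi(v,p,i,s-t+v)\,dv .
\end{equation}
\begin{enumerate}
\item It has exactly one solution $\phi\in V$.
\item If $h_\pm$ are continuously differentiable and $\partial_sw$ exists and is continuous on $\D$, then $\phi\in C^{1,1}(\D)$.
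\end{enumerate}
\end{theorem}

\begin{proof}
(1) Divided by $G(s)$, the equation reads $\phi=b+R\phi$, where
\[
R\phi(t,p,i,s):=\int_t^T\frac{G(s-t+v)}{G(s)}\,Q\phi(v,p,i,s-t+v)\,dv
\]
and $b$ collects the terms containing $g$ and $w$. The integrands are jointly continuous, hence so are $b$ and $R\phi$. The quotients $G(s-t+v)/G(s)$ lie in $(0,1]$, so $b\in V$. By the same bound, (A) and \eqref{sums}, for $\psi\in V$ and $n\ge0$,
\[
|\psi|\le(1+p)\frac{(T-t)^n}{n!}\ \text{ on }\D
\quad\Longrightarrow\quad
|R\psi|\le2c_1(1+p)\frac{(T-t)^{n+1}}{(n+1)!}\ \text{ on }\D .
\]
Thus the linear operator $R$ maps $V$ to $V$, and $\|R^n\|\le(2c_1T)^n/n!$ by induction. The series $\sum_{n\ge0}R^n$ therefore converges in norm to a two-sided inverse of $\mathrm{Id}-R$. The unique solution is $\phi=\sum_{n\ge0}R^nb$.

(2) The function $Q\phi$ depends on $s$ only through the rates $h_{ij}(s)$. Hence $\partial_sf_\phi$ exists and is continuous on $\D$. Extend $f_\phi$ to $s<0$ by its tangent line at $s=0$, which keeps $f_\phi$ and $\partial_sf_\phi$ continuous. By the Leibniz rule, the partial derivatives of $\int_t^Tf_\phi(v,p,i,r+v)\,dv$ in $t$ and in $r$ are
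\[
-f_\phi(t,p,i,r+t)\qquad\text{and}\qquad\int_t^T\partial_sf_\phi(v,p,i,r+v)\,dv ,
\]
and both are continuous in $(t,p,r)$. Substitute $r=s-t$. Since $G$ is positive and continuously differentiable, \eqref{IE} shows that $\phi\in C^{1,1}(\D)$.
\end{proof}

\begin{theorem}[Agrawal--Goswami]\label{thm2}
Assume \textup{(A)}. The problem
\begin{gather}
\Dts\phi+\sum_{j\not\equiv i}h_{ij}(s)\big(\phi(t,p_j,j,0)-\phi(t,p,i,s)\big)+w=0\quad\text{on }\Dint,\label{PDE}\\
\phi(T,p,i,s)=g(p),\label{TC}
\end{gather}
has exactly one solution in $V\cap cl(\Dts)$. If $h_\pm$ are continuously differentiable and $\partial_sw$ exists and is continuous on $\D$, this solution lies in $V\cap C^{1,1}(\D)$.
\end{theorem}

\begin{proof}
Let $\phi\in V$. The sum in \eqref{PDE} equals $Q\phi-h\phi$. Since $G>0$ and $G'=-hG$, the function $\phi$ belongs to $cl(\Dts)$ and satisfies \eqref{PDE} if and only if
\begin{equation}\label{exact}
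\Dts(G\phi)=-f_\phi\quad\text{on }\Dint .
\end{equation}
By Theorem \ref{thm1}, it remains to see that \eqref{TC} and \eqref{exact} together are equivalent to \eqref{IE}.

Suppose that \eqref{IE} holds. Taking $t=T$ gives \eqref{TC}. Replacing $(t,s)$ by $(t+\varepsilon,s+\varepsilon)$ changes nothing on the right of \eqref{IE} except the lower limit of integration, and this gives \eqref{exact}.

Conversely, suppose that \eqref{TC} and \eqref{exact} hold. Take $(t,p,i,s)\in\Dint$. The function $v\mapsto(G\phi)(v,p,i,s-t+v)$ is continuous on $[t,T]$, with derivative $-f_\phi(v,p,i,s-t+v)$ on $(t,T)$. Integration gives \eqref{IE} on $\Dint$, and continuity extends it to $\D$.
\end{proof}

\begin{remark}
Theorem \ref{thm2} contains \cite[Theorem 3.2]{AG}. We have not used assumptions (A3)--(A6) of that paper, which concern the divergence of $\int h_\pm$, the positivity of $h$ and the initial law. Differentiability of the rates enters only the last assertion. There, continuity of $\partial_sw$ is meant on $\D$. Continuity on $\Dint$ alone, as in the auxiliary statement \cite[Theorem 3.1(5)]{AG}, is not sufficient (Example \ref{ex2}).
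\end{remark}

This completes the proof of the main theorem. The stochastic representation, which is the means of proving uniqueness in \cite{AG}, is now needed only for the applications.

\begin{corollary}\label{cor}
Under \textup{(A)}, the solution of \eqref{PDE}--\eqref{TC} satisfies, on $\D$,
\[
\phi(t,p,i,s)=E_{t,p,i,s}\Big[g(P_T)+\int_t^Tw(v,Z_v)\,dv\Big].
\]
In particular, $\pi(t,p,i,s):=E_{t,p,i,s}[P_T]$ is the unique solution in $V\cap cl(\Dts)$ for $g(p)=p$ and $w=0$. It lies in $C^{1,1}(\D)$ if $h_\pm$ are continuously differentiable.
\end{corollary}

\begin{proof}
By \eqref{IE}, $\phi$ has derivative $h\phi-Q\phi-w$ along every characteristic in $\D$. Adding the increments of $\phi(v,Z_v)$ between and at the finitely many jumps, we get
\[
g(P_T)-\phi(t,Z_t)=\int_t^T(h\phi-Q\phi-w)(v,Z_v)\,dv+\int_{(t,T]\times\mathbb R}\Gamma^\phi\,d\wp ,
\]
where
\[
\Gamma^\phi(v,z):=\sum_{j\not\equiv i}1_{H_{ij}(s)}(z)\big(\phi(v,p_j,j,0)-\phi(v,p,i,s)\big)\Big|_{(p,i,s)=Z_{v-}} .
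\]
This function is predictable, vanishes for $z\notin[0,c]$, and is bounded by a constant times $2^N$. Its integral in $z$ is $(Q\phi-h\phi)(v,Z_{v-})$. Taking expectations and applying \eqref{comp} proves the formula. The claims about $\pi$ follow from Theorem \ref{thm2}.
\end{proof}

\section{The strategy and the portfolio of the market maker}
We recall the trading model of \cite{AG}. Fix an order size $K\ge1$, a cost $\epsilon>0$ per unit traded, and probability measures $\vartheta_\pm$ on $\{0,\dots,K\}$ with means $\bar\vartheta_\pm$. The signs $+$ and $-$ refer to the ask and bid sides. On the arrival rates of small market orders we assume the following.
\begin{itemize}
\item[(B)] The functions $\lambda_+,\lambda_-\colon[0,\infty)\to[0,\infty)$ are continuous and bounded.
\end{itemize}
For $\nu=\pm$ and $0\le k\le K$, let $\Lambda_{\nu k}(s)$ be intervals of lengths $\lambda_\nu(s)\vartheta_\nu(\{k\})$ with measurable endpoints, disjoint from one another and from $H_\pm(s)$. We take $c$ large enough to place them in $[0,c]$.

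A strategy is a predictable process $l=(l^+,l^-)$ with values in $\{0,1\}^2$, where $l^\nu_v=1$ means that the agent quotes on side $\nu$ at time $v$. Let $(v,z)$ be an atom of $\wp$ with $Z_{v-}=(p,i,s)$. Given a side $\nu$, let $j$ be the state with $j\not\equiv i$ and $\bar\alpha(j)=\nu$. If $z\in\Lambda_{\nu k}(s)$, a small order of size $k$ arrives on side $\nu$ and $Z$ does not jump. If $z\in H_{ij}(s)$, a big order arrives on side $\nu$, we set $k=K$, and $Z$ jumps to $(p_j,j,0)$. In both cases the wealth $X$ and the inventory $Y$ change by
\begin{equation}\label{XY}
\Delta X_v=l^\nu_v\,k\,(\alpha(j)p_j-\epsilon),\qquad \Delta Y_v=-l^\nu_v\,k\,\alpha(j).
\end{equation}
They are constant between orders.

\section{Utility function and the optimal control}
\subsection{The utility function}
Start the portfolio from $(X_t,Y_t)=(x,y)\in\mathbb R\times\mathbb Z$. The utility function of an agent with no risk aversion is
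\[
J:=\sup_lJ_l,\qquad J_l(t,p,i,s,x,y):=E_{t,p,i,s}[X_T+Y_TP_T].
\]
With $j$ determined by $i$ and $\nu$ as above, define the rate of gain on side $\nu$ by
\begin{equation}\label{m}
\begin{split}
m^\nu(t,p,i,s):={}&\lambda_\nu(s)\bar\vartheta_\nu\big(\alpha(j)(p_j-\pi(t,p,i,s))-\epsilon\big)\\
&+h_{ij}(s)K\big(\alpha(j)(p_j-\pi(t,p_j,j,0))-\epsilon\big).
\end{split}
\end{equation}

\subsection{Solution of the control problem}
The form of the answer is due to \cite{FP} and \cite[Theorem 5.1]{AG}, where it comes from the Hamilton--Jacobi--Bellman equation. Since the agent does not influence $Z$, we can instead compute $J_l$ for every strategy.

\begin{theorem}\label{thm3}
Assume \textup{(A)} and \textup{(B)}. Then $J=x+y\pi+u$, where
\[
u(t,p,i,s)=E_{t,p,i,s}\int_t^T\sum_{\nu=\pm}\max\{m^\nu(v,Z_v),0\}\,dv ,
\]
and the strategy $l^\nu_v=1_{\{m^\nu(v,Z_{v-})>0\}}$ is optimal. The function $u$ is the unique solution in $V\cap cl(\Dts)$ of \eqref{PDE}--\eqref{TC} with $g=0$ and $w=\sum_\nu\max\{m^\nu,0\}$.
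\end{theorem}

\begin{proof}
Since $\pi\in V$, assumptions (A) and (B) give $m^\pm\in V$. The last assertion thus follows from Theorem \ref{thm2} and Corollary \ref{cor}.

Fix a strategy and put $U_v=X_v+Y_v\pi(v,Z_v)$, so that $U_T=X_T+Y_TP_T$. Between orders, $U$ has derivative $Y_v(h\pi-Q\pi)(v,Z_v)$. At an order, by \eqref{XY}, it jumps by
\[
Y_{v-}\Gamma^\pi(v,z)+l^\nu_v\,k\big(\alpha(j)(p_j-\pi(v,Z_v))-\epsilon\big).
\]
Here $\nu$, $j$, $k$ and $Z_v$ are functions of $Z_{v-}$ and $z$. So the jump, taken to be zero when $z$ triggers no order, is a predictable function of $(v,z)$. It is bounded by a constant times $(1+N)2^N$, because $|Y_v|\le|y|+KN$. Its integral in $z$ is
\[
Y_{v-}(Q\pi-h\pi)(v,Z_{v-})+\sum_{\nu=\pm}l^\nu_v\,m^\nu(v,Z_{v-}).
\]
The first term cancels the derivative between orders, so \eqref{moment} and \eqref{comp} yield
\[
J_l=x+y\pi(t,p,i,s)+E_{t,p,i,s}\int_t^T\sum_{\nu=\pm}l^\nu_v\,m^\nu(v,Z_{v-})\,dv .
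\]
The stated strategy is predictable and maximizes the integrand pointwise. As $Z_{v-}=Z_v$ for all but finitely many $v$, the maximum is $x+y\pi+u$.
\end{proof}

\begin{remark}
Since $\alpha(j)p_j=\alpha(j)p+p\delta$, formula \eqref{m} has $p\delta-\epsilon$ where \cite[Theorem 5.1]{AG} prints $\delta-\epsilon$. The half-spread in this model is $p\delta$, in agreement with Table 2 of \cite{AG}, and the correction is necessary. Indeed, at $p=0$ every trade loses money and $J=x$, whereas the printed formula gives $J>x$ when $\delta>\epsilon$, $h>0$ and $t<T$.
\end{remark}

\section{Conclusion}
For bounded continuous rates, the terminal value problem of \cite{AG} is equivalent in $V$ to a linear Volterra equation, through the identity \eqref{exact}. Existence and uniqueness follow from one series, and regularity for differentiable rates and source is read off from the equation. Probability is needed only to interpret the solution. The compensation formula is enough for that purpose, and it also solves the risk-neutral market making problem without a verification theorem. Like \cite{AG}, we do not solve the problem with positive risk aversion.

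\appendix
\section{Two examples}
These examples concern the auxiliary Theorem 3.1 of \cite{AG} and are not used in the proofs above. In both we take $h_+=3$ and $h_-=1$, so that $G(s)=e^{-4s}$ and all the assumptions of \cite{AG} on the rates hold.

\begin{example}\label{ex1}
The map $\phi\mapsto b+R\phi$ is asserted in \cite[Theorem 3.1(2)]{AG} to be a contraction for $\|\cdot\|_V$. The function $\psi=p$ has norm $1$, and
\[
R\psi(0,p,2,s)=p\int_0^Te^{-4v}\big(3(1+\delta)+(1-\delta)\big)\,dv=p\Big(1+\frac\delta2\Big)(1-e^{-4T}).
\]
Hence $\|R\|>1$ for large $T$.
\end{example}

\begin{example}\label{ex2}
Put $\tau=T-t$ and $r=s-t-1$. Let $\chi\colon\mathbb R\to[0,1]$ be smooth and supported in $(-1,1)$, with $\chi(0)=1$. Define
\[
\phi=e^{4s}\chi(r)\big(\sqrt{\tau^4+r^2}-|r|\big),\qquad
w=e^{4s}\chi(r)\frac{2\tau^3}{\sqrt{\tau^4+r^2}},
\]
with $w=0$ at $\tau=0$. Both functions vanish for $s\ge T+2$, and $|w|\le2e^{4s}\tau$, so both belong to $V$. Since $\phi$ vanishes at $s=0$, we have $Q\phi=0$. Also $\Dts(G\phi)=-Gw$, and $\phi=0$ at $t=T$. By \eqref{exact}, $\phi$ is the solution of \eqref{PDE}--\eqref{TC} with $g=0$. The source $w$ is smooth on $\Dint$, yet $\partial_s\phi$ does not exist at the points of $\Dint$ where $r=0$. This also shows why, for general $w\in V$, the operator $\Dts$ has to be read as a directional derivative.
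\end{example}

\end{document}
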